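# Sharp limits on the forecasting gain from noise reduction in high-dimensional time series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much noise reduction can improve one-step-ahead forecasts of a time series made up of $d$ stationary factors and white noise uncorrelated with them. At the population level, we compare linear forecasts from the orthogonally projected data with those from the noise-free factors. The MSE-optimal denoiser of Wouters and Diks (2026) recovers these factors when the signal and noise spaces intersect trivially.

If the projected noise covariance is at most $\nu$ times the factor covariance, removing the noise multiplies the average predictive $R^2$ of a $p$-lag forecast by at most $p\Lambda(\nu)$, for an explicit $\Lambda(\nu)\le 1+2\nu$. No model for the dynamics is needed. For each $\nu$, this is the best constant valid for all $p$ and $d$, and the factor $p$ is necessary however small the noise is.

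For stable VAR($p$) factors with given relative variances, the ratio of mean squared forecast errors is bounded if and only if $d=1$ or $p=1$. We find the best constant for $d=1$, the best dimension-free constant for $p=1$, and the exact small-noise growth rate otherwise. For VAR(1) factors of equal variance, perfect denoising lowers the mean squared forecast error by at most 25%.

## 1 Introduction

Large panels of economic and financial series are commonly forecast in two steps. A few factors are extracted from the panel, and a small time series model is fitted to them (Stock and Watson, 2002). When the remainder is white noise, the space spanned by the loadings can be found from lagged autocovariances, and the factors are usually obtained by projecting orthogonally onto it (Bathia et al., 2010; Lam et al., 2011).

Orthogonal projection keeps the part of the noise that is parallel to this space. Wouters and Diks (2026) reduce that part by regressing it on the orthogonal part. Their MSE-optimal denoiser removes all noise when the signal and noise spaces share no direction. Their evidence on forecasting is numerical and mixed. Optimal denoising clearly beats orthogonal denoising on simulated vector autoregressions, but gives no systematic gain on stock returns or macroeconomic data.

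This paper asks how large the gain can be. We grant the denoiser the noise-free past and bound its advantage over orthogonal projection. We then construct models in which the denoiser of Wouters and Diks approaches the bounds.

**Our contributions.** First, we prove a bound for arbitrary stationary factors (Theorem 1). Noise reduction multiplies the predictive $R^2$ of a $p$-lag forecast by at most $p\Lambda(\nu)$, where $\nu$ bounds the noise-to-signal ratio within the factor space. The bound involves neither the dimension nor the conditioning of the lagged regressors. We show that $\Lambda(\nu)$ is the smallest constant that works for all $p$. Its formula changes at $\nu=1$.

Second, for stable VAR($p$) factors we bound the ratio of mean squared forecast errors. For $p=1$, the best dimension-free bound depends only on the spread of the factor variances and on the share of the noise parallel to the factor space (Theorem 2). For one factor, or for diagonal coefficient matrices, the best bound grows like $\beta^p$ with $\beta\approx1.908$ (Theorem 3).

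Third, no such bound holds for general VAR($p$) factors once $d\ge2$ and $p\ge2$. The largest gain is then asymptotically inversely proportional to the noise fraction, and we determine the constant (Theorem 4).

All results concern population forecasts. Estimation error is not considered.

**Related literature.** One strand improves factor extraction by using the structure of the noise. It includes Gao and Tsay (2022), Diks and Wouters (2023) for functional data, and the comparison of extraction errors by Barigozzi et al. (2026).

A second strand studies prediction under measurement error. Muth (1960) treated the random walk in white noise, and the value $4/3$ for that one model follows from his solution. Granger and Morris (1976) described the ARMA structure of a noisy autoregression. Koreisha and Fang (1999) examined the loss in forecast accuracy, and Anderson et al. (2019) the sensitivity of Granger causality to noise. We know of no earlier sharp bounds on the gain that are uniform over multivariate dynamics.

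A third strand supplies two tools. Theorem 1 uses the convexity of the integrated spectral shift function in the coupling constant (Geisler et al., 1995). Theorem 3 uses a special case of an inequality of Arestov (1981). We include short proofs of both facts.

## 2 Methodology

We use the model of Wouters and Diks (2026),
$$y_t=U\xi_t+\varepsilon_t\in\mathbb R^n,\qquad \xi_t\in\mathbb R^d,\qquad U^\top U=I_d .$$
The dynamic space $\mathcal M$ is the range of $U$, and the noise space $\mathcal M_\varepsilon$ is the range of $\Sigma_\varepsilon=\operatorname{Var}[\varepsilon_t]$. After a rotation, $\Sigma_\xi=\operatorname{Var}[\xi_t]$ is diagonal.

**Assumption 1.** The series $\{\xi_t\}$ is centered and weakly stationary, with $\Sigma_\xi\succ0$. The series $\{\varepsilon_t\}$ is centered white noise, uncorrelated with $\{\xi_t\}$ at all leads and lags.

**Assumption 2.** The factors satisfy $\xi_t=\sum_{s=1}^pA_s\xi_{t-s}+e_t$, where $\{e_t\}$ is white noise with covariance $Q$, and $\det(I-\sum_sA_s\zeta^s)\neq0$ for complex $|\zeta|\le1$.

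The upper bound in Theorem 1 uses only Assumption 1.

### 2.1 Forecasting after noise reduction

Orthogonal denoising yields the factor series
$$z_t=U^\top y_t=\xi_t+\eta_t,\qquad \eta_t=U^\top\varepsilon_t,\qquad N=\operatorname{Var}[\eta_t].$$
We assume $N\ne0$, since otherwise there is nothing to gain. Define $c\in(0,1]$ by
$$\operatorname{Tr}N=c^2\operatorname{Tr}\Sigma_\varepsilon .$$
If every noise direction makes an angle $\theta$ with $\mathcal M$, then $c=\cos\theta$.

Because $\varepsilon_t$ is uncorrelated with the past, forecasting $y_t$ linearly amounts to forecasting $\xi_t$. The predictive $R^2$ of a forecast $\hat\xi_t$ is
$$R^2=1-\frac1d\,\mathrm E\big[(\xi_t-\hat\xi_t)^\top\Sigma_\xi^{-1}(\xi_t-\hat\xi_t)\big],$$
the average over the factors of the fraction of variance explained. Write $R^2_{\rm ortho}(k)$ for its maximum over linear functions of $z_{t-1},\dots,z_{t-k}$, allowing $k=\infty$. Define $R^2_{\rm clean}(k)$ in the same way with $\xi$ in place of $z$.

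A linear function of $y_{t-1},\dots,y_{t-p}$ is a linear function of $p$ lags of $\xi$ plus uncorrelated noise. Hence no $p$-lag linear forecast, after any denoising matrix, exceeds $R^2_{\rm clean}(p)$.

Under Assumption 2 we also compare mean squared errors for $y_t$. Let $F_{\rm ortho}$ be the error of the best linear forecast from the whole past of $z$, and put
$$F_{\rm clean}=\operatorname{Tr}\Sigma_\varepsilon+\operatorname{Tr}Q,\qquad G=F_{\rm ortho}/F_{\rm clean}.$$
No linear forecast from the past of $y$ has error below $F_{\rm clean}$. If $\{e_t\}$ and $\{\varepsilon_t\}$ are mutually independent i.i.d. sequences, no nonlinear forecast does either, because $Ue_t+\varepsilon_t$ is then independent of the past. An upper bound on $G$ is therefore a lower bound on the error of all these procedures.

We call a model *perfectly denoisable* if it satisfies Assumptions 1 and 2, is jointly Gaussian, and has $\mathcal M\cap\mathcal M_\varepsilon=\{0\}$. By Theorem 2 of Wouters and Diks (2026), their optimal projection then satisfies $P_{\rm opt}y_t=U\xi_t$. It therefore attains both $R^2_{\rm clean}(p)$ and $F_{\rm clean}$. All our examples are of this kind.

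### 2.2 A model-agnostic bound

For $\nu>0$ define
$$\frac1{\Lambda(\nu)}=\int_0^1\min\Big\{\frac{1-u}{u+\nu},\ \frac{\nu}{(u+\nu)^2}\Big\}\,du .$$
The first entry of the minimum is the smaller one when $u\ge1-\nu$, and the second otherwise. Thus
$$\frac1{\Lambda(\nu)}=\begin{cases}1-2\nu+(1+\nu)\log(1+\nu),&\nu\le1,\\[2pt] (1+\nu)\log(1+1/\nu)-1,&\nu\ge1.\end{cases}$$
The integrand is at most $\nu/(u+\nu)^2$ and at least
$$\frac{\nu(1-u)(1+u+2\nu)}{(1+2\nu)(u+\nu)^2}=-\frac{d}{du}\,\frac{\nu(1-u)^2}{(1+2\nu)(u+\nu)} .$$
Integrating gives $1+\nu\le\Lambda(\nu)\le1+2\nu$.

The following is the main result.

**Theorem 1.** *Let $\nu>0$. Under Assumption 1, if $N\preceq\nu\Sigma_\xi$, then for every $p\ge1$,*
$$R^2_{\rm clean}(p)\ \le\ \Lambda(\nu)\sum_{k=1}^pR^2_{\rm ortho}(k)\ \le\ p\,\Lambda(\nu)\,R^2_{\rm ortho}(p).\tag{1}$$
*Conversely, let $S_p(\nu)$ be the supremum of $R^2_{\rm clean}(p)/R^2_{\rm ortho}(\infty)$ over perfectly denoisable models of order $p$ with $d=p+1$, $N=\nu\Sigma_\xi$ and $R^2_{\rm ortho}(\infty)>0$. Then*
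$$S_p(\nu)\ge p(1+\nu)\quad\text{for every }p,\qquad \lim_{p\to\infty}\frac{S_p(\nu)}p=\Lambda(\nu).\tag{2}$$

The proof measures how close a covariance matrix is to being singular. Put
$$w(u)=\min\{(1-u)(u+\nu),\ \nu\},\qquad \phi(\mu)=\int_{\min(\mu,1)}^1\frac{w(u)}{(u+\nu)^2}\,du\quad(\mu\ge0).$$
Then $\phi\ge0$, $\phi(0)=1/\Lambda(\nu)$ and $\phi(1)=0$. The next lemma is proved in Appendix A.

**Lemma 1.** *If $\Gamma'=\begin{pmatrix}I&\gamma\\ \gamma^\top&\Gamma\end{pmatrix}$ is positive semidefinite, then*
$$\operatorname{Tr}\phi(\Gamma')-\operatorname{Tr}\phi(\Gamma)\le\operatorname{Tr}\big[\gamma(\Gamma+\nu I)^{-1}\gamma^\top\big].$$

*Proof of Theorem 1.* We prove (1) here and (2) in Section 3.2. Multiplying $\xi_t$ and $\eta_t$ by $\Sigma_\xi^{-1/2}$ changes no $R^2$, so assume $\Sigma_\xi=I$ and $N\preceq\nu I$.

Let $\Gamma_k$ be the covariance matrix of the stacked vector $(\xi_{t-1},\dots,\xi_{t-k})$, and let $\gamma_k$ be the covariance of $\xi_t$ with that vector. Replacing $N$ by $\nu I$ cannot lower the error of any linear forecast, so
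$$E_k:=\operatorname{Tr}\big[\gamma_k(\Gamma_k+\nu I)^{-1}\gamma_k^\top\big]\le d\,R^2_{\rm ortho}(k).\tag{3}$$
By stationarity, $\Gamma_{k+1}=\begin{pmatrix}I&\gamma_k\\ \gamma_k^\top&\Gamma_k\end{pmatrix}$. Since $\Gamma_1=I$, repeated use of Lemma 1 gives
$$\operatorname{Tr}\phi(\Gamma_p)\le E_1+\dots+E_{p-1}.\tag{4}$$

Let $B=\gamma_p(\Gamma_p^+)^{1/2}$, where $+$ denotes the pseudoinverse. Because $\Gamma_{p+1}\succeq0$, we have $\gamma_p=B\Gamma_p^{1/2}$ and $BB^\top\preceq I$. Hence $C=B^\top B$ satisfies
$$0\preceq C\preceq I,\qquad \operatorname{Tr}C=d\,R^2_{\rm clean}(p),\qquad \operatorname{Tr}\big[C\,\Gamma_p(\Gamma_p+\nu I)^{-1}\big]=E_p .$$
From $w\le\nu$ we obtain $\phi(0)\le\phi(\mu)+\mu/(\mu+\nu)$ for all $\mu\ge0$. Apply this to the eigenvalues of $\Gamma_p$ and take the trace against $C$:
$$\phi(0)\operatorname{Tr}C\le\operatorname{Tr}[C\phi(\Gamma_p)]+E_p\le\operatorname{Tr}\phi(\Gamma_p)+E_p .$$
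With (3) and (4), this proves the first inequality in (1). The second holds because $R^2_{\rm ortho}(k)$ is nondecreasing in $k$. ∎

The factor $p$ has a simple origin. Weak noise hides only those combinations of past factors that have very small variance. Such a combination is an almost exact relation between different dates, and that relation makes one direction predictable even from noisy data. A window of $p$ lags holds up to $p-1$ shifted copies of the relation. Each copy can conceal one more predictable direction.

### 2.3 Factors with one lag

Theorem 1 limits the explained variance. When the factors are highly predictable, the remaining error is the more informative quantity. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Sigma_\xi$.

**Theorem 2.** *Under Assumptions 1 and 2 with $p=1$,*
$$G-1\le\begin{cases}\dfrac{c^2\sqrt\kappa}{2+2c-\sqrt\kappa},&\sqrt\kappa\le1+c,\\[10pt] \dfrac{c^2\kappa}{(1+c)^2},&\sqrt\kappa\ge1+c.\end{cases}\tag{5}$$
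*For each $\kappa\ge1$ and $c\in(0,1)$, the right side is the supremum of $G-1$ over perfectly denoisable models of order one with these parameters and arbitrary $d$.*

*Proof.* Rescale $y_t$ so that $\Sigma_\xi=D=\operatorname{diag}(D_i)$ with $1\le D_i\le\kappa$, and write $A=A_1$. Stationarity gives $D=ADA^\top+Q$. Hence $\|D^{-1/2}AD^{1/2}\|\le1$, or equivalently $A^\top D^{-1}A\preceq D^{-1}$.

Put $\ell_i=\min\{1,\sqrt{D_i}/(1+c)\}$ and $L=\operatorname{diag}(\ell_i)$. Consider the forecast
$$\hat\xi_{t+1}=A\big[(I-L)\hat\xi_t+Lz_t\big].$$
This recursion has a stationary causal solution, since $A(I-L)$ is a strict contraction for the norm $(v^\top D^{-1}v)^{1/2}$. Its error $\pi_t=\xi_t-\hat\xi_t$ satisfies
$$\pi_{t+1}=A\big[(I-L)\pi_t-L\eta_t\big]+e_{t+1},$$
where $\pi_t$, $\eta_t$ and $e_{t+1}$ are mutually uncorrelated. Thus $\operatorname{Var}[\pi_t]=Q+X$, with
$$X=A\big[(I-L)(Q+X)(I-L)+LNL\big]A^\top\succeq0,$$
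and $F_{\rm ortho}\le F_{\rm clean}+\operatorname{Tr}X$.

Take the trace against $D^{-1}$, use $A^\top D^{-1}A\preceq D^{-1}$, and collect the terms in $X$:
$$\sum_i\frac{\ell_i(2-\ell_i)}{D_i}X_{ii}\le\sum_i\frac{(1-\ell_i)^2Q_{ii}+\ell_i^2N_{ii}}{D_i}\le\frac{c^2\operatorname{Tr}Q+\operatorname{Tr}N}{(1+c)^2}=\frac{c^2F_{\rm clean}}{(1+c)^2}.$$
The coefficient $\ell_i(2-\ell_i)/D_i$ decreases in $D_i$. With $\ell=\min\{1,\sqrt\kappa/(1+c)\}$ we conclude that
$$G-1\le\frac{\kappa}{\ell(2-\ell)}\cdot\frac{c^2}{(1+c)^2},$$
which is (5). Sharpness is shown in Section 3.3. ∎

For factors of equal variance, (5) becomes
$$\frac{F_{\rm ortho}-F_{\rm clean}}{F_{\rm ortho}}\le\Big(\frac{c}{1+c}\Big)^2\le\frac14 .$$
If the noise lies at $45^\circ$ to the dynamic space, the reduction is at most about 17%, even though the reconstruction error falls to zero.

### 2.4 Factors with separate dynamics

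For $s\ge0$ define
$$M_p(s)=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+s|1-e^{i\omega}|^{2p}\big)\,d\omega\Big),\qquad g_p(c)=\sup_{s\ge0}\frac{M_p(s)-1-s}{1+s/c^2}.$$

**Theorem 3.** *Under Assumptions 1 and 2, suppose $A_1,\dots,A_p$ are diagonal, as they are when $d=1$. Then $G\le1+g_p(c)$. For every $p$ and $c\in(0,1)$, this bound is the supremum over perfectly denoisable models with $d=1$. For fixed $c$, as $p\to\infty$,*
$$g_p(c)\sim\tfrac13(2c^2)^{2/3}\beta^p,\qquad \beta=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\log^+|1-e^{i\omega}|^2\,d\omega\Big)\approx1.908 .$$

*Proof.* Forecast each factor from its own noisy past. Factor $i$ has autoregressive polynomial $a(\zeta)=\prod_{j=1}^p(1-\alpha_j\zeta)$ with $|\alpha_j|<1$, and $Q_{ii}>0$. Put $s=N_{ii}/Q_{ii}$.

Kolmogorov's formula states that the innovation variance is the geometric mean of $2\pi$ times the spectral density (Brockwell and Davis, 1991, Theorem 5.8.1). Since $\log|a|$ has mean zero on the unit circle, the innovation variance of the $i$th coordinate of $z$ is
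$$v_i=Q_{ii}\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+s|a(e^{i\omega})|^2\big)\,d\omega\Big).$$
Convexity of $u\mapsto\log(1+se^u)$ gives
$$\log\big(1+s|a(\zeta)|^2\big)\le\frac1p\sum_{j=1}^p\log\big(1+s|1-\alpha_j\zeta|^{2p}\big).$$
The function $\zeta\mapsto\log(1+s|1-\zeta|^{2p})$ is subharmonic, so its circular means increase with the radius. Hence $v_i\le Q_{ii}M_p(s)$, and
$$F_{\rm ortho}-F_{\rm clean}\le\sum_i(v_i-N_{ii}-Q_{ii})\le g_p(c)\sum_i\Big(Q_{ii}+\frac{N_{ii}}{c^2}\Big)=g_p(c)F_{\rm clean}.$$

For sharpness take $d=1$, $Q=1$, $N=s$ and $a(\zeta)=(1-\alpha\zeta)^p$, with the noise embedded as in Section 3.1. As $\alpha\uparrow1$ we have $v_1\to M_p(s)$. Now optimize over $s$.

Finally, $|1-e^{i\omega}|>1$ on two thirds of the circle. On that set,
$$\log\big(1+s|1-e^{i\omega}|^{2p}\big)-p\log|1-e^{i\omega}|^2$$
decreases to $\log s$ as $p$ grows. Almost everywhere else, $\log(1+s|1-e^{i\omega}|^{2p})$ decreases to zero. So $\beta^{-p}M_p(s)/(1+s/c^2)$ decreases to $s^{2/3}/(1+s/c^2)$. These functions extend continuously to $[0,\infty]$, because $M_p(s)/s\to1$ as $s\to\infty$. By Dini's theorem the convergence is uniform. The limit is largest at $s=2c^2$, and the remaining term $(1+s)/(1+s/c^2)$ is at most one. ∎

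For $p=1$ one finds $g_1(c)=c^2/(1+2c)$, in agreement with Theorem 2. The number $\sqrt\beta$ is the Mahler measure of $1+x+y$, evaluated by Smyth (1981).

### 2.5 Small-noise asymptotics

Fix $d$, $p$, $c\in(0,1)$ and variance shares $\sigma_1\ge\dots\ge\sigma_d>0$ that sum to one. For a noise fraction $\lambda\in(0,1)$, let $G^*(\lambda)$ be the supremum of $G$ over models with these parameters that satisfy Assumptions 1 and 2 and
$$\Sigma_\xi=(1-\lambda)\operatorname{diag}(\sigma_i),\qquad\operatorname{Tr}\Sigma_\varepsilon=\lambda .$$
The dimension $n$ is unrestricted. Put
$$\tau=\sum_{i\le d-\lceil d/p\rceil}\sigma_i .$$

**Theorem 4.** *We have*
$$G^*(\lambda)\ge1+\frac{1-\lambda}{\lambda}\,\tau\quad\text{for all }\lambda,\qquad\lim_{\lambda\to0}\lambda G^*(\lambda)=\tau .$$
*The lower bound holds already for perfectly denoisable models. Moreover, $\sup_\lambda G^*(\lambda)<\infty$ if and only if $d=1$ or $p=1$.*

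*Proof.* The lower bound is proved in Section 3.4. Since $\tau>0$ exactly when $d,p\ge2$, the last claim follows from it and Theorems 2 and 3.

For the upper limit, note that $F_{\rm ortho}\le1$, so
$$\lambda G\le\min\Big\{F_{\rm ortho},\ \frac{\lambda}{\lambda+\operatorname{Tr}Q}\Big\}.$$
It therefore suffices to show $\limsup F_{\rm ortho}\le\tau$ along any sequence of models with $\lambda\to0$ and $Q\to0$.

Pass to a subsequence along which the covariance matrix of $(\xi_t,\dots,\xi_{t-p})$ converges to a block Toeplitz matrix $\bar\Gamma$. On the $d$-dimensional space of vectors $(v,-A_1^\top v,\dots,-A_p^\top v)$, its quadratic form equals $v^\top Qv$. It thus has $d$ eigenvalues at most $\|Q\|$, and so $\operatorname{rank}\bar\Gamma\le pd$.

Let $V_k$ be the residual covariance, under $\bar\Gamma$, of the regression of the first block on the next $k$ blocks. Then $\operatorname{diag}(\sigma_i)=V_0\succeq\dots\succeq V_p$. Successive Schur complements and the Toeplitz structure give
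$$pd\ge\operatorname{rank}\bar\Gamma=\sum_{k=0}^p\operatorname{rank}V_k\ge d+p\operatorname{rank}V_p .$$
Thus $\operatorname{rank}V_p\le d-\lceil d/p\rceil$. Since $V_p\preceq V_0$, the $i$th largest eigenvalue of $V_p$ is at most $\sigma_i$, and so $\operatorname{Tr}V_p\le\tau$.

Now apply the fixed coefficients of this limiting $p$-lag regression to $z_{t-1},\dots,z_{t-p}$. As the noise vanishes, the resulting forecast error tends to $\operatorname{Tr}V_p$. ∎

## 3 Extremal examples

### 3.1 Setup

All series in this section are Gaussian, and the noise is independent of the signal. Given $\xi_t$, $\eta_t$ and $c=\cos\theta\in(0,1)$, take $n=2d$ and
$$U=\begin{pmatrix}I_d\\0\end{pmatrix},\qquad\varepsilon_t=\begin{pmatrix}\eta_t\\ \tan\theta\;\eta_t\end{pmatrix}.$$
Then $\operatorname{Tr}N=c^2\operatorname{Tr}\Sigma_\varepsilon$ and $\mathcal M\cap\mathcal M_\varepsilon=\{0\}$. It remains to choose the factors and $N$.

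Two examples use *staggered* factors. Let $h_t\in\mathbb R^d$ be i.i.d. with covariance $H\succ0$, and set
$$\xi_{j,t}=h_{j,t-j},\qquad j=1,\dots,d .$$
Then $\Sigma_\xi$ is the diagonal part of $H$. Before time $t$, exactly the first $j-1$ coordinates of $h_{t-j}$ have appeared, and the rest of the past is independent of $h_{t-j}$. Forecasting $\xi_{j,t}$ therefore means regressing the $j$th coordinate of $h$ on the earlier ones.

It follows that $\xi$ is a stable VAR($d-1$), with strictly lower triangular coefficients. It is a VAR(1) if the coordinates of $h$ form a Markov chain. When $N$ is diagonal, forecasting from the whole past of $z$ is the same regression with regressor covariance taken from $H+N$.

*Remark.* Wouters and Diks identify $\mathcal M$ through an invertible lagged autocovariance of $\xi$. Imposing this changes none of our suprema. Every example has $Q\succ0$. For such $Q$, the determinant of $\operatorname{Cov}[\xi_{t+1},\xi_t]$ is a nonzero analytic function on the connected open set of stable coefficients. An arbitrarily small perturbation thus makes it nonzero, and a linear map close to the identity restores $\Sigma_\xi$. The spectral density of $z$ is uniformly positive definite and changes uniformly little, so the forecast errors change little.

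### 3.2 Sharpness of the model-agnostic bound

Choose $1=\mu_0>\mu_1>\dots>\mu_p>0$. We build correlation matrices $H_j$ of size $j+1$ with smallest eigenvalue $\mu_j$, starting from $H_0=(1)$. Given a unit eigenvector $v$ of $H_j$ for $\mu_j$, put
$$H_{j+1}=\begin{pmatrix}H_j&b_jv\\ b_jv^\top&1\end{pmatrix},\qquad b_j^2=(1-\mu_{j+1})(\mu_j-\mu_{j+1}).$$
This replaces the eigenvalue $\mu_j$ by $\mu_{j+1}$ and $1+\mu_j-\mu_{j+1}$, and keeps the others.

Take staggered factors with $H=H_p$, so that $d=p+1$, and let $N=\nu I$. Then
$$d\,R^2_{\rm clean}(p)=\sum_{j=0}^{p-1}\frac{b_j^2}{\mu_j},\qquad d\,R^2_{\rm ortho}(\infty)=\sum_{j=0}^{p-1}\frac{b_j^2}{\mu_j+\nu}.\tag{6}$$

Fix $m<p$ and $\mu_0,\dots,\mu_m$. Set $\mu_{m+i}=\mu_m\epsilon^i$ and let $\epsilon\to0$. The last $p-m$ terms of the first sum in (6) tend to one. The second sum tends to
$$J=\sum_{j=0}^{m-1}\frac{(1-\mu_{j+1})(\mu_j-\mu_{j+1})}{\mu_j+\nu}+\frac{\mu_m}{\mu_m+\nu}.$$
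Hence $S_p(\nu)\ge(p-m)/J$. The choice $m=0$ gives $S_p(\nu)\ge p(1+\nu)$.

Next let $\mu_0,\dots,\mu_m$ be a fine partition of $[u_0,1]$. Then $J$ is arbitrarily close to
$$\int_{u_0}^1\frac{1-u}{u+\nu}\,du+\int_0^{u_0}\frac{\nu}{(u+\nu)^2}\,du .$$
For $\nu<1$ this equals $1/\Lambda(\nu)$ at $u_0=1-\nu$. For $\nu\ge1$ it tends to $1/\Lambda(\nu)$ as $u_0\downarrow0$. The partition does not depend on $p$, so $\liminf_pS_p(\nu)/p\ge\Lambda(\nu)$. Since (1) gives $S_p(\nu)\le p\Lambda(\nu)$, this proves (2). ∎

### 3.3 Sharpness for one lag

Let $D_1=1$ and $D_2=\dots=D_d=\kappa$. Take staggered factors with $H_{ij}=\sqrt{D_iD_j}\,\alpha^{|i-j|}$, where $0<\alpha<1$. They form a VAR(1). Let $\ell=\min\{1,\sqrt\kappa/(1+c)\}$, and take $d=2$ if $\ell=1$. Define numbers $X_j$ and a diagonal $N$ by
$$N_{11}=c,\qquad X_2=\frac{\kappa c}{1+c},\qquad X_{j+1}=(1-\ell)X_j,\qquad N_{jj}=\frac{1-\ell}{\ell}X_j\quad(j\ge2).$$

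As $\alpha\uparrow1$, the coordinates of $h$ become multiples of one variable, and $\operatorname{Tr}Q\to1$. The noisy regressors keep an invertible covariance matrix, so the forecast errors converge. The limiting error is $1$ for the first factor and $X_2$ for the second. Each further noisy observation turns an error $X_j$ into $X_jN_{jj}/(X_j+N_{jj})=X_{j+1}$. Therefore
$$G-1\to\frac{\sum_{j=2}^dX_j}{1+c^{-2}\operatorname{Tr}N}.$$

If $\ell=1$, this equals $c^2\kappa/(1+c)^2$. If $\ell<1$, then $\kappa=\ell^2(1+c)^2$. As $d\to\infty$, the numerator tends to $c(1+c)\ell$ and the denominator to $(1+c)(2-\ell)/c$. Their ratio is $c^2\ell/(2-\ell)$. Both values agree with (5). ∎

### 3.4 Unbounded gains

Split the $d$ indices into $\lceil d/p\rceil$ groups of size at most $p$. Let each group contain one of the last $\lceil d/p\rceil$ indices, called its leader.

Let $\chi_t\in\mathbb R^d$ be standard white noise and put $\alpha=\sqrt{1-\epsilon^2}$. Within a group, numbered $1,\dots,m$ with the leader first, define
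$$f_{1,t}=\alpha f_{1,t-1}+\epsilon\chi_{1,t},\qquad f_{j,t}=\alpha\chi_{j-1,t-1}+\epsilon\chi_{j,t}\quad(2\le j\le m).$$
By induction, $\chi_{j,t}$ is a linear function of the first $j$ coordinates of $f_t,\dots,f_{t-j}$. Thus $f$ is a stable triangular VAR($p$) with innovation $\epsilon\chi_t$. Its covariance $\Sigma_f$ tends to $I$ as $\epsilon\to0$.

Let $\Sigma_\xi$ be as prescribed in Section 2.5. Put $T_\epsilon=\Sigma_\xi^{1/2}\Sigma_f^{-1/2}$, $\xi_t=T_\epsilon f_t$ and $N=(c^2\lambda/d)I$. With $\lambda$ fixed and $\epsilon\to0$, we have $F_{\rm clean}\to\lambda$.

The vector $\chi_{t-1}$ is uncorrelated with $z_s$ for $s\le t-2$, and $\operatorname{Cov}[z_{t-1},\chi_{t-1}]=\epsilon T_\epsilon$. The innovation covariance of $z$ is at least $N$. So the projection of $\chi_{t-1}$ on $z_{t-1},z_{t-2},\dots$ has covariance at most $\epsilon^2T_\epsilon^\top N^{-1}T_\epsilon$, which tends to zero.

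Every non-leader $\xi_{i,t}$ is within $o(1)$ in $L^2$ of a multiple of a coordinate of $\chi_{t-1}$. Its forecast error therefore tends to its full variance $(1-\lambda)\sigma_i$. Hence $\liminf F_{\rm ortho}\ge\lambda+(1-\lambda)\tau$, which gives the lower bound in Theorem 4. ∎

## 4 Applications

Theorem 1 can be applied without identifying the latent noise. Put $z_t^{\rm opt}=U^\top P_{\rm opt}y_t$. The difference $z_t-z_t^{\rm opt}$ is the fitted value in the regression of $\eta_t$ on the orthogonal noise. It is white and uncorrelated with $z^{\rm opt}$ at all leads and lags.

The proof of (1) therefore applies with $z^{\rm opt}$ in the role of $\xi$, for any $\nu>0$ such that
$$\operatorname{Var}[z_t]\preceq(1+\nu)\operatorname{Var}[z_t^{\rm opt}].$$
Given $\mathcal M$, every quantity is then determined by second moments of the observed series. For a VAR(2) forecast, as in the empirical work of Wouters and Diks, optimal denoising multiplies the population $R^2$ for $z^{\rm opt}$ by at most $2+4\nu$. This holds even if the VAR is misspecified. They report only traces of the two covariance matrices, so we do not evaluate the bound on their data.

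Their default simulation design has $d=4$ and $p=2$, which falls in the unbounded case of Theorem 4. At their noise fraction $\lambda=0.2$, the supremum of $G$ over stable dynamics is at least $3$. With one lag and equal factor variances, no design can exceed $4/3$.

## Appendix A: An eigenvalue-counting inequality

For a symmetric matrix $B$, let $n(B,r)$ be the number of eigenvalues strictly greater than $r$, and let $B_+$ be its positive part.

**Lemma 2.** *Let $R$ be symmetric and $K\succeq0$. Let $q$ be positive, continuous and nondecreasing on a bounded interval $(a,b)$. Then*
$$\int_a^bq(r)\Big[n\Big(R+\frac K{q(r)},\,r\Big)-n(R,r)\Big]\,dr\le\operatorname{Tr}K .$$

*Proof.* For a number $v>0$ put
$$\Phi(r,v)=v\operatorname{Tr}\big[(R+K/v-rI)_+-(R-rI)_+\big]=\int_r^\infty v\,\big[n(R+K/v,s)-n(R,s)\big]\,ds .$$
The formula $\operatorname{Tr}B_+=\max_{0\preceq P\preceq I}\operatorname{Tr}[PB]$ shows that $0\le\Phi\le\operatorname{Tr}K$. It also shows that $s\mapsto\operatorname{Tr}(R+sK-rI)_+$ is convex. Since $\Phi(r,v)$ is the slope of this function between $0$ and $1/v$, it is nonincreasing in $v$.

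First replace $q$ by a step function with values $0<v_0\le\dots\le v_m$ on the cells of $a=r_0<\dots<r_{m+1}=b$. The integral becomes
$$\sum_{j=0}^m\big[\Phi(r_j,v_j)-\Phi(r_{j+1},v_j)\big].$$
Because $\Phi(r_{j+1},v_{j+1})\le\Phi(r_{j+1},v_j)$, this sum is at most $\Phi(r_0,v_0)-\Phi(r_{m+1},v_m)\le\operatorname{Tr}K$.

Now approximate $q$ pointwise by such step functions. The integrands are nonnegative, and $n(\cdot,r)$ is lower semicontinuous. Fatou's lemma completes the proof. ∎

*Proof of Lemma 1.* Write $n_-(B)$ for the number of negative eigenvalues of $B$. By the definition of $\phi$,
$$\operatorname{Tr}\phi(\Gamma')-\operatorname{Tr}\phi(\Gamma)=\int_0^1\frac{w(u)}{(u+\nu)^2}\big[n_-(\Gamma'-uI)-n_-(\Gamma-uI)\big]\,du .\tag{7}$$
Put $R=(\Gamma+\nu I)^{-1}$, $K=R^{1/2}\gamma^\top\gamma R^{1/2}$ and $r=1/(u+\nu)$. Then $n_-(\Gamma-uI)=n(R,r)$.

For $u<1$, the upper left block of $\Gamma'-uI$ is positive definite. So $\Gamma'-uI$ has as many negative eigenvalues as its Schur complement. That complement satisfies
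$$r\,R^{1/2}\Big(\Gamma-uI-\frac{\gamma^\top\gamma}{1-u}\Big)R^{1/2}=rI-R-\frac K{(1-u)(u+\nu)} .$$
Sylvester's law of inertia and the bound $w(u)\le(1-u)(u+\nu)$ give
$$n_-(\Gamma'-uI)=n\Big(R+\frac K{(1-u)(u+\nu)},\,r\Big)\le n\Big(R+\frac K{w(u)},\,r\Big).$$

The function $w$ equals $\nu$ up to $u=\max(1-\nu,0)$ and decreases from there. As a function of $r$, it is therefore positive, continuous and nondecreasing on $(1/(1+\nu),1/\nu)$. Substitute $|dr|=du/(u+\nu)^2$ in (7) and apply Lemma 2. This bounds (7) by $\operatorname{Tr}K=\operatorname{Tr}[\gamma(\Gamma+\nu I)^{-1}\gamma^\top]$. ∎
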